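# How Much of a Flagged Sample Must a Privacy Watchdog Erase?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A privacy watchdog withholds every sample whose lift with respect to a secret is too far from one. We ask how many of the sample's features actually have to be withheld. For $d$ independent features over arbitrary finite alphabets and a secret uniform on $k$ values, the worst-case expected number is $\Theta(\min\{d,\sqrt{dk\log(k/\varepsilon)}\})$. The mechanism does not see the secret and never alters a feature that it publishes. Every output, including its erasure pattern, is $\varepsilon$-lift private. We also determine the optimal orders when the mechanism sees the secret, substitutes values, or both, and we extend the erasure guarantee to hidden Markov features. The main tool is a localization result for discrete product measures.**

## I. Introduction

Suppose that Alice holds a record $X=(X_1,\dots,X_d)$, such as the answers to a long questionnaire. The record is correlated with a secret $S$ taking $k$ values. The privacy watchdog of Hsu, Asoodeh and Calmon [1] examines the *lift*

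$$l(s,x)\triangleq\frac{P_{S|X}(s|x)}{P_S(s)}\tag{1}$$

and flags $x$ unless $|\log l(s,x)|\le\varepsilon$ for every $s$. A flagged record is discarded, or replaced by an independent draw. For long records this can be ruinous. If $S$ is the majority of $d$ fair bits, then every record is flagged, although each bit says almost nothing about $S$. Alice would prefer to blank out some answers and publish the others as they are. How many must she blank out?

Two things make this difficult. The positions of the blanks are public, so they can reveal what they were meant to conceal. Also, the watchdog acts on $x$ alone, and cannot tailor the blanks to the true secret.

In this paper, we show that for independent features and a uniform secret, the worst-case answer has order

$$\min\Big\{d,\ \sqrt{dk\log(k/\varepsilon)}\Big\}.\tag{2}$$

Nothing is assumed about how the secret depends on the features. Thus a vanishing fraction of blanks suffices for every such source if and only if $k\log(k/\varepsilon)=o(d)$. We also identify the origin of each factor. The dependence on $\varepsilon$ disappears if Alice may consult the secret or may publish false values. The factor $k$ falls to $\log k$ only if she may do both.

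Refinements of the watchdog have studied how flagged symbols should be merged or randomized [2], [3]. The feature-level scheme of [4] adds noise to features with large conditional lift. Its guarantee is approximate, and its leakage parameter adds up over the features. Ye, Cho and El Rouayheb [5] study erasure with perfect privacy when the secret is a set of coordinates, and hence known to the mechanism. They give a sequential mechanism and distribution-dependent bounds on its rate. Local redaction of Markov data is optimized in [6]. That roughly $\sqrt d$ changes or erasures can bias a function of independent inputs is familiar from concentration of measure [7] and coin-flipping games [9]. When the secret is known, our upper bounds follow quickly from a sequential coupling in the spirit of [5] and from Marton's method [7], [8]. Our main contribution is the case of an unseen secret, for which we know of no earlier general sublinear bound. Its proof builds on convex localization [10]–[12], on gradual Gaussian revelation as in stochastic localization [13], and on the extreme-point argument for perfect privacy in [14].

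Section II states the four optimal rates and the lower bounds. Section III constructs the mechanism, and Section IV treats dependent features.

### A. Notation

The secret and the features are finite-valued, $k\ge2$, and $P_S$ has full support. Logarithms are natural, $D(\cdot\|\cdot)$ is KL divergence, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For an output $Y$, we define $l(s,y)$ as in (1). If $S-X-Y$ is a Markov chain, then

$$l(s,y)=\mathbb E[l(s,X)\mid Y=y].\tag{3}$$

## II. The Cost of Lift Privacy in Features

### A. Redaction and Substitution

**Definition 1** (see [1])**.** An output $Y$ is *$\varepsilon$-lift private* if $e^{-\varepsilon}\le l(s,y)\le e^{\varepsilon}$ for all $s$ and all $y$ of positive probability.

**Definition 2.** A mechanism with output $Y=(Y_1,\dots,Y_d)$ is a *redaction* if $Y_i\in\{X_i,*\}$ for each $i$. It is a *substitution* if each $Y_i$ lies in the alphabet of $X_i$. Its *cost* is $\mathbb E|\{i:Y_i\ne X_i\}|$. A *blind* mechanism is a kernel $P_{Y|X}$, and an *informed* mechanism is a kernel $P_{Y|S,X}$.

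A watchdog that discards flagged records is a blind redaction that erases all features or none. Our main result is the following.

**Proposition 1.** *Let $d\ge1$, $k\ge2$ and $0\le\varepsilon\le1$. Consider the least cost of an $\varepsilon$-lift private mechanism, in the worst case over sources with $d$ independent features and a uniform $k$-valued secret. Up to absolute constant factors, it equals the minimum of $d$ and the corresponding entry of Table I, where $\log(k/0)=\infty$.*

| | Substitution | Redaction |
|---|---|---|
| Informed | $\sqrt{d\log k}$ | $\sqrt{dk\log k}$ |
| Blind | $\sqrt{dk}$ | $\sqrt{dk\log(k/\varepsilon)}$ |

TABLE I: Worst-case cost of $\varepsilon$-lift privacy.

*Proof.* A constant output costs at most $d$. The other upper bounds are Propositions 2, 4 and 5, and the lower bounds are Proposition 3. □

### B. Informed Mechanisms and Lower Bounds

An informed mechanism can couple the $k$ conditional laws of the record and publish the features on which they agree. Part 1 below is a direct consequence of [7], included for comparison.

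**Proposition 2.** *If the features are independent, then $Y$ can be made independent of $S$ by*

1) *an informed substitution of cost at most $\sqrt{dI(S;X)/2}$;*
2) *an informed redaction of cost at most $\big(2d\sum_sD(P_{X|S=s}\|P_X)\big)^{1/2}$. For uniform $S$, this equals $\sqrt{2dkI(S;X)}\le\sqrt{2dk\log k}$.*

*Proof.* See Appendix A. □

For the converse bounds, we let different values of the secret depend on different parts of the record. The mechanism must then pay in every part.

**Proposition 3.** *All four lower bounds in Proposition 1 hold already when the features are fair bits. Moreover, the worst-case cost of informed redaction is $(1-o(1))\sqrt{2dk\log k}$ when first $d\to\infty$ and then $k\to\infty$.*

*Proof.* See Appendix B. □

## III. A Localization-Based Watchdog

The coupling above is unavailable to a blind mechanism. We instead construct a sketch of the record that is exactly independent of the secret, yet nearly determines most features. We then erase the features that remain in doubt. The construction works under the following relaxation of independence.

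**Definition 3.** The law $P_X$ has *load* $L\ge1$ if $X$ can be generated from finitely many independent finite-valued *seeds* $U_t$ as follows. Each $X_i$ is computed by a decision tree that reads seeds adaptively, and $\sum_t\mathbb E Q_t^2\le L$, where $Q_t$ is the number of trees that read $U_t$.

Independent features have load $d$.

### A. A Perfectly Private Sketch

We begin in Gaussian space. The next lemma is a second-moment version of the decomposition into thin convex cells used in [11], [12].

**Lemma 1.** *Let $Z\sim\mathcal N(0,I_n)$. Let $f_1,\dots,f_k$ be bounded nonnegative measurable functions with $\mathbb Ef_s(Z)=1$, whose span contains the constant $1$. For every integer $N_0\ge1$, there is a finite partition of $\mathbb R^n$, up to a null set, into convex cells of positive measure with these properties.*

1) *For every cell $K$ and every $s$, $\mathbb E[f_s(Z)\mid Z\in K]=1$.*
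2) *Let $1\le N\le N_0$, and draw $Z^{(1)},\dots,Z^{(N)}$ independently from the Gaussian law conditioned on the cell of $Z$. Then*
$$\sum_{\nu=1}^n\mathbb E\max_{m\le N}|Z^{(m)}_\nu-Z_\nu|^2\le Ck\log(2N).$$

*Proof.* See Appendix C. □

One could write fair bits as signs of Gaussians and apply Lemma 1 once. However, a cell may be wide in precisely those coordinates that are close to zero. About $td$ coordinates lie within $t$ of zero, and about $k/t^2$ may have width above $t$. This reasoning gives only $d^{2/3}k^{1/3}$.

We therefore split each Gaussian into independent increments and localize them one at a time. The widths at each stage are fixed before the later increments are drawn, and those increments make it unlikely that a wide coordinate ends close to its threshold. Adapting the increments to each threshold removes all dependence on the alphabets.

**Proposition 4.** *Suppose that $P_X$ has load $L$. There are a finite-valued $W$, independent of $S$ and satisfying $S-X-W$, and an estimate $\hat X=\hat X(W)$ such that the error probabilities $\theta_i\triangleq\Pr(X_i\neq\hat X_i\mid W)$ satisfy*

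$$\sum_{i=1}^d\mathbb E\min\{1,N\theta_i\}\le C\sqrt{Lk\log(2N)}\qquad\text{for all real }N\ge1.\tag{4}$$

*In particular, $\hat X$ is a $0$-lift private blind substitution of cost at most $C\sqrt{Lk}$.*

*Proof.* See Appendix D. □

### B. From the Sketch to a Redaction

By (4), few features have error probability above even a very small threshold. We erase those features, lowering the threshold when necessary so that every published value is correct. The need to lower it could itself leak information. We hide that event by also lowering the threshold at random.

**Proposition 5.** *Suppose that $P_X$ has load $L$, and let $B=\max_{s,x}l(s,x)\le1/\min_sP_S(s)$. For $0<\varepsilon\le1$, there is a blind redaction of cost at most*

$$C\sqrt{Lk\log(kB/\varepsilon)}\tag{5}$$

*such that $P_{Y|S}(y|s)\le e^\varepsilon P_{Y|S}(y|s')$ for all $y,s,s'$. In particular, it is $\varepsilon$-lift private.*

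*Proof.* See Appendix E. □

Taking $L=d$ and $B\le k$ gives the upper bound in (2).

Proposition 5 is also a localization statement for discrete spaces. Given a product measure and functions $g_1,\dots,g_k$ with values in $[0,1]$, apply it to the uniform $2k$-valued secret with lifts $1\pm(g_s-\mathbb Eg_s)$. By (3), the measure is a mixture of measures that each preserve all $k$ means to within $\varepsilon$. These measures are supported on subcubes of average dimension $O(\sqrt{dk\log(2k/\varepsilon)})$.

## IV. Dependent Features

Some restriction on dependence is necessary: if every feature equals $S$, then every feature must be erased. The square-root law does extend to two useful classes of sources.

**Proposition 6.** *Let $0<\varepsilon\le1$.*

1) *Let $X$ follow a finite-state hidden Markov model whose transition kernels satisfy $P_i(h,\cdot)\ge\alpha\pi_i(\cdot)$ for all states $h$, where $\alpha>0$ and the $\pi_i$ are distributions. Then $P_X$ has load $Cd/\alpha$. Hence every secret admits an $\varepsilon$-lift private blind redaction of cost at most $C\sqrt{(dk/\alpha)\log(kB/\varepsilon)}$.*
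2) *Suppose that $P_{X|S=s}\le B\tilde P$ for all $s$, for some number $B$ and some distribution $\tilde P$ of load $L$. Then (5) is achievable with these $B$ and $L$, whatever the load of $P_X$.*

*Proof.* See Appendix F. □

Our results assume that $P_{S,X}$ is known, and they bound the expected cost. The partitions in Lemma 1 come from the ham sandwich theorem, and we do not give an efficient algorithm for finding them. Whether (5) can be attained efficiently from a learned log-lift remains open.

## Appendix

### A. Proof of Proposition 2

Marton's inequality [7] states that any law $P'$ can be coupled with a product law $P$ on $d$ coordinates at expected Hamming distance at most $\sqrt{dD(P'\|P)/2}$. For part 1, given $S=s$, use it to couple $X$ with $Y\sim P_X$. Then average over $s$ with Jensen's inequality.

For part 2, we build $k$ records $X^s\sim P_{X|S=s}$ jointly, one feature at a time. At step $i$, let $p$ be the law of $X_i$. Let $p_s$ be the conditional law of the $i$th feature under $P_{X|S=s}$, given the prefix of $X^s$. Couple the $p_s$ so that all $k$ draws agree with probability $\sum_a\min_sp_s(a)$. Since $t\log t-t+1\ge(1-t)_+^2/2$ for $t\geq 0$, the probability of disagreement is

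$$\sum_ap(a)\max_s\Big(1-\frac{p_s(a)}{p(a)}\Big)\le\Big(\sum_{s,a}p(a)\Big(1-\frac{p_s(a)}{p(a)}\Big)_+^2\Big)^{1/2}\le\Big(2\sum_sD(p_s\|p)\Big)^{1/2}.$$

Let $Y_i$ be the common value if all draws agree, and $*$ otherwise. Draw $S$ independently of this construction and put $X=X^S$. Then $(S,X)$ has the correct law, and $Y$ is a redaction of $X$ independent of $S$. Since $P_X$ is a product, the chain rule shows that the quantities $\mathbb ED(p_s\|p)$ sum over the steps to $D(P_{X|S=s}\|P_X)$. Cauchy–Schwarz gives the bound. □

### B. Proof of Proposition 3

*A binomial estimate.* Let $\Sigma$ be a sum of $n$ fair signs, and let $0<a\le1/2$. We claim that some $t\ge0$ satisfies

$$\Pr(\Sigma\ge t)\ge a,\qquad\mathbb E(t-\Sigma)_+\ge c\min\{n,\sqrt{n\log(1/a)}\}.\tag{6}$$

The Paley–Zygmund inequality and symmetry give $\Pr(\Sigma\ge\sqrt n/2)\ge3/32>1/11$ for every $n$. Put $b=\min\{n,\lfloor\log_{11}(1/a)\rfloor\}$ and $t=\sqrt{nb/8}$. If $b=0$, the first inequality is immediate. Otherwise, split the signs into $b$ groups of size at least $n/(2b)$ to obtain $\Pr(\Sigma\ge t)\ge11^{-b}\ge a$. Finally, $\mathbb E(t-\Sigma)_+\ge\max\{t,3\sqrt n/64\}\ge c\sqrt{n(b+1)}$, which proves (6).

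*Redaction.* Let $X$ be uniform on $\{\pm1\}^d$. Take $m=\min\{\lfloor k/2\rfloor,d\}$ disjoint blocks of size $n=\lfloor d/m\rfloor$, with sums $\Sigma_1,\dots,\Sigma_m$. Put $A_s=\{\Sigma_s\ge t\}$, with $t$ from (6). Suppose that

$$\Pr(A_s\mid Y=y)>0\quad\text{for all }s\le m\text{ and all outputs }y.\tag{7}$$

Then every output has a completion in $A_s$, so at least $(t-\Sigma_s(X))_+/2$ features of block $s$ are erased. Summing over the blocks, the cost is at least

$$c\min\{d,\sqrt{dk\log(1/a)}\}.\tag{8}$$

We construct secrets for which privacy forces (7).

For informed mechanisms, take $a=1/(\lfloor k/2\rfloor+1)$, so that $\log(1/a)\ge\frac12\log k$. Let $A=\bigcup_sA_s$. Since $(1-a)^{\lfloor k/2\rfloor}\le1/2$, concavity in $m$ gives $\Pr(A)\ge1-(1-a)^m\ge m/k$. On $A$, with probability $m/(k\Pr(A))$, choose $S$ uniformly from $\{s\le m:X\in A_s\}$. In all other cases, choose $S$ uniformly from $\{m+1,\dots,k\}$. By symmetry $S$ is uniform, and $S=s\le m$ implies $A_s$. Thus any positive lower bound on the lift forces (7). This proves the informed bound, which also applies to blind mechanisms.

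For blind mechanisms and $0<\varepsilon\le1/8$, take $a=4\varepsilon$ and write $a'=\Pr(A_s)\ge a$. Define a uniform secret by

$$l(2s-1,x)=1+\tfrac12(1_{A_s}(x)-a'),\qquad l(2s,x)=1-\tfrac12(1_{A_s}(x)-a')$$

for $s\le m$, with all other lifts equal to $1$. If (7) fails at $(s,y)$, then (3) gives $l(2s,y)\ge1+2\varepsilon>e^\varepsilon$. Hence (8) holds with $a=4\varepsilon$. Since $\log(k/\varepsilon)\le\log k+3\log(1/(4\varepsilon))$, the larger of the two bounds is the required one. For $\varepsilon>1/8$, the informed bound suffices. For $\varepsilon=0$, the argument works with arbitrarily small $a>0$.

*Substitution.* Take $m\le d$ blocks whose size $n$ is the largest odd integer not exceeding $d/m$, so $n\ge d/(3m)$. Suppose that, given any output, each sign of each $\Sigma_s(X)$ has probability at least $1/(4e)$. Then $\Sigma_s(X)$ and $\Sigma_s(Y)$ have opposite signs with probability at least $1/(4e)$.

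Each atom of $\Sigma_s(X)$ has mass at most $1/\sqrt n$, and $[-h,h]$ contains at most $2h$ odd integers. Therefore $\Pr(|\Sigma_s(X)|\le\sqrt n/(16e))\le1/(8e)$. Each block thus costs at least $c\sqrt n$, and the total is at least $c\sqrt{dm}$.

For blind mechanisms, take $m=\min\{\lfloor k/2\rfloor,d\}$. Give $2m$ values of a uniform secret the lifts $1\pm\operatorname{sign}\Sigma_s(x)$, and give the others lift $1$. The supposition follows from (3).

For informed mechanisms, take $m=\min\{\lfloor\log_2k\rfloor,d\}$, and assign $h=\lfloor k/2^m\rfloor$ distinct values to each pattern of $m$ signs. With probability $h2^m/k\ge1/2$, choose $S$ uniformly among the values assigned to the pattern of $X$. Otherwise choose it uniformly among the unassigned values. Then $S$ is uniform. The values that imply a given sign of a given block have prior mass at least $1/4$, and hence posterior mass at least $1/(4e)$.

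*The sharp constant.* Let $k$ be large and let the features be uniform on $\{1,\dots,k\}$. Let $N_s$ count the symbol $s$. Choose $\lambda$ with $\Pr(\mathcal N(0,1)>\lambda)=2\log k/(k-1)$, so that $\lambda\sim\sqrt{2\log k}$. Put $t=\lambda\sqrt{d(k-1)}/k$ and $A_s=\{N_s\le d/k-t\}$ for $s\le k-1$.

Multinomial counts are negatively associated [15], so $\Pr(\bigcap_sA_s^c)\le\prod_s\Pr(A_s^c)$. By the central limit theorem, the product has a limit of at most $k^{-2}$ as $d\to\infty$. For large $d$, the informed construction above therefore applies with $m=k-1$ and forces (7). Every output then shows at most $d/k-t$ copies of each symbol $s\le k-1$. The cost is at least $(k-1)t=(1-o(1))\sqrt{2dk\log k}$, which matches Proposition 2. □

### C. Proof of Lemma 1

We use two classical results. Any $k$ finite absolutely continuous measures on $\mathbb R^k$ are simultaneously bisected by an affine hyperplane [16]. A Gaussian law with identity covariance, conditioned on a convex set of positive measure, has covariance at most the identity [17].

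For such a convex set $K$, let $a_K$ and $\Sigma_K$ be the mean and covariance of $Z$ given $Z\in K$. Applied to exponential tilts, the second result bounds the Hessian of the log-moment generating function by the identity. Hence

$$\mathbb E[e^{\langle u,Z-a_K\rangle}\mid Z\in K]\le e^{\|u\|^2/2}.\tag{9}$$

Assume first that $n\ge k$, and start from the single cell $\mathbb R^n$. For a cell $K$, let $\Pi_K$ project onto the span of $k$ leading eigenvectors of $\Sigma_K$, and let $\lambda_K$ be the $k$th largest eigenvalue. Weight the Gaussian measure on $K$ by each $f_s$, project by $\Pi_K$, and apply [16]. This gives a hyperplane that bisects all $k$ weighted measures and has a unit normal $v$ in the range of $\Pi_K$. It also bisects the Gaussian measure of $K$, because $1$ is in the span of the $f_s$. Both halves are therefore convex and inherit property 1.

Conditionally on $K$, let $T$ be the absolute deviation of $\langle v,Z\rangle$ from its median. The means of $\langle v,Z\rangle$ on the two halves differ from its mean on $K$ by $\pm\mathbb ET$. So the cut reduces the average trace of the covariance by at least $(\mathbb ET)^2$. We have $\mathbb ET^2\ge\lambda_K$, and $\mathbb ET^4\le C$ by (9). Hölder's inequality gives

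$$(\mathbb ET)^2\ge\frac{(\mathbb ET^2)^3}{\mathbb ET^4}\ge c\lambda_K^3.$$

Cut every cell repeatedly, and now let $K$ denote the random cell containing $Z$. The average trace starts at $n$ and stays nonnegative, so $\mathbb E\lambda_K^3\to0$. Stop when $\mathbb E\lambda_K\le1/(n(N_0+1))$. If $n<k$, use the trivial partition with $\Pi_K=I_n$ and $\lambda_K=0$.

Put $Z^{(0)}=Z$, and split each $Z^{(m)}-a_K$ into its images under $\Pi_K$ and $I_n-\Pi_K$. By (9), the $\nu$th coordinate of the first image is conditionally sub-Gaussian with variance proxy $\|\Pi_Ke_\nu\|^2$. The expected maximum of its square over $0\le m\le N$ is therefore at most $C\|\Pi_Ke_\nu\|^2\log(2N)$. These bounds sum to at most $Ck\log(2N)$. The expected squared norms of the second images sum to at most $(N+1)n\mathbb E\lambda_K\le1$. The triangle inequality gives property 2. □

### D. Proof of Proposition 4

We first bound the probability that the remaining noise brings a Gaussian close to a threshold. For an integer $j$, put $u_j=2^{|j|/4}/16$.

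**Lemma 2.** *Let $z\ge0$, $\xi\sim\mathcal N(0,1)$, $q=\Pr(\xi>z)$ and $\kappa=\max\{1,z\}$. Suppose that $\tau=2^{-j}/\kappa^2\le1$. There is a function $M\geq 0$ such that*

$$\Pr(|h+\sqrt\tau\,\xi-z|\le u\sqrt\tau)\le uM(h)\qquad\text{for all }h\in\mathbb R,\ 0\le u\le u_j,$$

*and $\mathbb EM(H)^2\le Cq\,2^{-|j|/4}$ for $H\sim\mathcal N(0,1-\tau)$.*

*Proof.* Put $x=|h-z|/\sqrt\tau$ and $y=(x-u_j)_+$. Let $M(h)=2\varphi(y)$, where $\varphi$ is the standard normal density. The first claim follows by bounding the density on an interval of length $2u$.

Let $v=u_j+1$. The interval $[x-v,x+v]$ contains $[y-1,y]$, where the density of $\xi/\sqrt2$ is at least $ce^{-y^2}$. Hence

$$M(h)^2\le C\Pr(|h+\sqrt{\tau/2}\,\xi-z|\le v\sqrt\tau).$$

Averaging over $h=H$ produces a centered Gaussian of variance $1-\tau/2$. Every point within $v\sqrt\tau$ of $z$ has square at least $z^2-2zv\sqrt\tau$, and $\frac12+\frac\tau4\le\frac1{2-\tau}\le1$. Therefore

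$$\mathbb EM(H)^2\le Cv\sqrt\tau\exp\Big(-\frac{z^2}2-\frac{z^2\tau}4+2zv\sqrt\tau\Big).$$

Write $\sigma=\kappa^2\tau=2^{-j}$. Using $e^{-z^2/2}\le C\kappa q$ and $\sigma-1\le z^2\tau\le\sigma$, we get

$$\mathbb EM(H)^2\le Cq\,v\sqrt\sigma\,e^{-\sigma/4+2v\sqrt\sigma}.$$

If $\sigma\le1$, then $v\sqrt\sigma\le2\sigma^{1/4}$, and the right side is at most $Cq\sigma^{1/4}$. If $\sigma\ge1$, then $v\sqrt\sigma\le\sigma/16+\sqrt\sigma$, and it is at most $Cq\sigma^{-1/4}$. □

We now prove the proposition. The left side of (4) is at most $d$ and is nondecreasing in $N$. It therefore suffices to treat integers $N\le N_0\triangleq\lceil e^{d^2}\rceil$.

*Step 1: Gaussian representation.* Label the values of the seed $U_t$ by $1,\dots,A_t$ so that their probabilities satisfy $0<p_1\le\dots\le p_{A_t}$. For each $\nu=(t,a)$ with $a<A_t$, put

$$q_\nu=\frac{p_a}{p_a+\dots+p_{A_t}}\le\frac12,$$

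and choose $z_\nu\ge0$ with Gaussian tail probability $q_\nu$. Take independent standard Gaussians $G_\nu$. Let $U_t$ be the first $a$ with $G_{(t,a)}>z_{(t,a)}$, or $A_t$ if there is none. The seeds then have the correct law. The indicator $I_\nu=1\{U_t\ge a\}$ depends only on the coordinates $(t,a')$ with $a'<a$, and

$$\sum_{a<A_t}q_{(t,a)}\,\mathbb EI_{(t,a)}=\sum_{a<A_t}p_a\le1.\tag{10}$$

Let $\kappa_\nu=\max\{1,z_\nu\}$, and let $J$ be a large integer with $2^J\ge\max_\nu\kappa_\nu^2$. Define

$$\tau_{j,\nu}=\min\{1,2^{-j}/\kappa_\nu^2\}\ \ (-J-1\le j\le J),\qquad\tau_{J+1,\nu}=0,\qquad\Delta_{j,\nu}=\tau_{j-1,\nu}-\tau_{j,\nu}.$$

Using independent standard Gaussian vectors $Z_{-J},\dots,Z_{J+1}$, realize

$$G_\nu=\sum_{j=-J}^{J+1}\sqrt{\Delta_{j,\nu}}\,Z_{j,\nu}.$$

Call $(j,\nu)$ *active* if $|j|\le J$ and $\Delta_{j,\nu}>0$. For an active pair, $\Delta_{j,\nu}\le\tau_{j,\nu}=2^{-j}/\kappa_\nu^2$. Compute $X$ from the seeds, and draw $S$ from $P_{S|X}$ with fresh randomness.

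*Step 2: The sketch.* We define $W_{-J},\dots,W_J$ in order, maintaining

$$\mathbb E[l(s,X)\mid W_{\le j}]=1\quad\text{for all }s.\tag{11}$$

Initially, $\mathbb El(s,X)=1$. Given $W_{<j}=w$, the vector $Z_j$ is standard Gaussian. The functions

$$f_s(z)=\mathbb E[l(s,X)\mid W_{<j}=w,\ Z_j=z]$$

are bounded and nonnegative, have mean one, and satisfy $\sum_sP_S(s)f_s=1$. Apply Lemma 1, and let $W_j$ be the cell containing $Z_j$. Property 1 gives (11).

Put $W=(W_{-J},\dots,W_J)$. Then $S-X-W$ holds, and $W$ is independent of $S$ by (3) and (11). The mechanism is the resulting kernel $P_{W|X}$.

Each event $\{W=w\}$ is a product of cells, with the whole space as the cell of $Z_{J+1}$. So the $Z_j$ are conditionally independent given $W$. For each $j$, use fresh randomness to draw $N$ independent copies $Z_j^{(m)}$ from the Gaussian law conditioned on its cell. Let $G^{(m)}$, $U^{(m)}$ and $X^{(m)}$ be the resulting vectors. Given $W$, the records $X,X^{(1)},\dots,X^{(N)}$ are i.i.d.

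Let $\hat X_i$ be a most likely value of $X_i$ given $W$. Whatever the value of $X_i$, some copy differs from it with conditional probability at least

$$1-(1-\theta_i)^N\ge(1-1/e)\min\{1,N\theta_i\}.$$

Let $F$ be the number of features on which some copy differs from $X$. It remains to show that $\mathbb EF\le C\sqrt{Lk\log(2N)}$.

*Step 3: Assigning each disagreement to a stage.* Put $\rho_{j,\nu}=\max_m|Z^{(m)}_{j,\nu}-Z_{j,\nu}|$. This depends only on $Z_{\le j}$ and on the fresh randomness of stage $j$. Lemma 1, applied conditionally on $W_{<j}$, gives

$$\sum_\nu\mathbb E\rho_{j,\nu}^2\le Ck\log(2N)\qquad(|j|\le J).\tag{12}$$

Suppose that $X_i^{(m)}\ne X_i$. Then the $i$th tree, run on $U$, reads a seed $t$ with $U_t^{(m)}\ne U_t$. For $\nu=(t,\min\{U_t,U_t^{(m)}\})$, we have $I_\nu=1$, and $z_\nu$ lies between $G_\nu$ and $G_\nu^{(m)}$. Thus

$$|G_\nu-z_\nu|\le\sum_j\sqrt{\Delta_{j,\nu}}\,\rho_{j,\nu}.$$

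Take weights $\omega_j=c2^{-|j|/16}$ for $|j|\le J$ and $\omega_{J+1}=1/2$, with $c$ so small that their sum is at most $1$. Some $j$ with $\Delta_{j,\nu}>0$ must satisfy $\omega_j|G_\nu-z_\nu|\le\sqrt{\Delta_{j,\nu}}\,\rho_{j,\nu}$. Hence at least one of the following holds:

(a) $|G_\nu-z_\nu|\le2^{1-J/2}\rho_{J+1,\nu}$;

(b) $\rho_{j,\nu}>\omega_ju_j$ for some $|j|\le J$;

(c) for some active $(j,\nu)$, both $\rho_{j,\nu}\le\omega_ju_j$ and $|G_\nu-z_\nu|\le\sqrt{\tau_{j,\nu}}\,\rho_{j,\nu}/\omega_j$.

*Step 4: Summing the contributions.* A seed $t$ accounts for at most $Q_t$ features.

In (a), $G_\nu$ is standard Gaussian, and the law of $\rho_{J+1,\nu}$ does not depend on $J$. The probability of (a) therefore tends to zero as $J\to\infty$. There are finitely many $\nu$ and $N\le N_0$, and $F\le d$. We can thus fix $J$ so that case (a) contributes at most $1$ to $\mathbb EF$.

Let $V$ count the pairs $(j,\nu)$ satisfying (b). By (12) and Markov's inequality,

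$$\mathbb EV\le Ck\log(2N)\sum_j(\omega_ju_j)^{-2}\le Ck\log(2N).$$

At most $V$ seeds are involved. By Cauchy–Schwarz, case (b) contributes at most $\mathbb E\big(V\sum_tQ_t^2\big)^{1/2}\le C\sqrt{Lk\log(2N)}$.

For (c), fix an active pair $(j,\nu)$ with $\nu=(t,a)$, and put $H_{j,\nu}=\sum_{j'\le j}\sqrt{\Delta_{j',\nu}}\,Z_{j',\nu}$. Whether a tree reads $U_t$ does not depend on the value of $U_t$, so $Q_t$ is a function of the other seeds. This yields two independence properties.

First, $G_\nu-H_{j,\nu}\sim\mathcal N(0,\tau_{j,\nu})$ is independent of $(Q_t,I_\nu,\rho_{j,\nu},H_{j,\nu})$, because none of these involves $Z_{j',\nu}$ for $j'>j$. Let $M_{j,\nu}$ be the function from Lemma 2, evaluated at $H_{j,\nu}$. That lemma, with $u=\rho_{j,\nu}/\omega_j$, bounds the contribution of this pair by

$$\omega_j^{-1}\,\mathbb E[Q_tI_\nu\,\rho_{j,\nu}M_{j,\nu}].$$

Second, $Q_t$, $I_\nu$ and $H_{j,\nu}$ depend on disjoint sets of coordinates, so they are independent. Summing over the $\nu=(t,a)$ active at stage $j$, and using Lemma 2 and (10), we obtain

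$$\sum_\nu\mathbb E[Q_t^2I_\nu M_{j,\nu}^2]\le C2^{-|j|/4}\sum_t\mathbb EQ_t^2\sum_{a<A_t}q_{(t,a)}\mathbb EI_{(t,a)}\le CL2^{-|j|/4}.$$

By Cauchy–Schwarz and (12), stage $j$ contributes at most

$$C\omega_j^{-1}2^{-|j|/8}\sqrt{Lk\log(2N)}\le C2^{-|j|/16}\sqrt{Lk\log(2N)}.$$

Summing over $j$ proves (4). The last assertion of the proposition is the case $N=1$. □

### E. Proof of Proposition 5

Take $W$, $\hat X$ and $\theta_i$ from Proposition 4. Each posterior $P_{X|W=w}$ belongs to the polytope

$$\Big\{\mu\ge0:\ \sum_x\mu(x)l(s,x)=1\text{ for all }s\Big\},$$

where $x$ ranges over the support of $P_X$. Averaging the constraints with weights $P_S(s)$ shows that its elements are probability distributions. There are $k$ equality constraints, so each vertex has at most $k$ atoms, as in [14].

Write each posterior as a mixture of vertices. Let $W'$ consist of $W$ and the index of the vertex, the latter drawn from its conditional law given $(X,W)$. Then $S-X-W'$ holds, $W'$ is independent of $S$, and each $P_{X|W'=w'}$ has at most $k$ atoms. Put $\theta_i'=\Pr(X_i\ne\hat X_i\mid W')$. Since $\mathbb E[\theta_i'\mid W]=\theta_i$, Jensen's inequality shows that (4) also holds for the $\theta_i'$.

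For $r\ge1$, define thresholds and increasing sets by

$$\delta_r=\frac{\varepsilon2^{-r}}{4kB},\qquad T_r=\{i:\theta_i'\ge\delta_r\}.$$

Let $R_1$ be the least $r\ge1$ such that $X$ and $\hat X$ agree outside $T_r$. An atom of posterior mass at least $\delta_r$ can differ from $\hat X$ only inside $T_r$. Hence $R_1$ is finite, and $\Pr(R_1>r\mid W')\le k\delta_r$. Since $W'$ is independent of $S$, we have $P_{X|S,W'}(x|s,w')=l(s,x)P_{X|W'}(x|w')$. It follows that, for every $s$ and $w'$,

$$\eta_r\triangleq\Pr(R_1>r\mid S=s,W'=w')\le Bk\delta_r=\varepsilon2^{-r}/4.$$

Draw $R_0$ independently, with $\Pr(R_0=r)=2^{-r}$ for $r\ge1$. Put $R=\max\{R_0,R_1\}$, and let $Y$ be $X$ with the features in $T_R$ erased. This is a blind redaction. Since $X=\hat X$ outside $T_R$, the output $Y$ is a function of $(W',R)$.

We have $\Pr(R\le r\mid s,w')=(1-2^{-r})(1-\eta_r)$. Setting $\eta_0=0$, we get

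$$\Pr(R=r\mid s,w')=2^{-r}-(1-2^{-r})\eta_r+(1-2^{1-r})\eta_{r-1}\in2^{-r}\Big[1-\frac\varepsilon4,\ 1+\frac\varepsilon2\Big].\tag{13}$$

The ratio of the endpoints is at most $(1+\varepsilon/2)(1+\varepsilon/3)\le e^\varepsilon$. As $W'$ is independent of $S$, the laws of $(W',R)$ under any two values of the secret are within a factor $e^\varepsilon$ pointwise. The same therefore holds for $Y$.

Finally, $|T_r|\le\sum_i\min\{1,\theta_i'/\delta_r\}$. By (13) and (4),

$$\mathbb E|T_R|\le\frac32\sum_{r\ge1}2^{-r}\mathbb E|T_r|\le C\sum_{r\ge1}2^{-r}\sqrt{Lk\big(\log(kB/\varepsilon)+r+3\big)}.$$

Since $kB/\varepsilon\ge2$, this gives (5). □

### F. Proof of Proposition 6

For part 1, represent the transitions and emissions by independent random maps on the state space. The hypothesis allows each transition map to be *marked* with probability $\alpha$, in which case it is a constant map with value drawn from $\pi_i$. Treat the initial state as a marked map. Group the maps of $b=\lceil1/\alpha\rceil$ consecutive times into one seed, allowing the last group to be shorter. A full group contains a mark with probability at least $1-1/e$.

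To compute $X_i$, read its own seed. Then read the earlier seeds, if any, in reverse order until one of them contains a mark. Let $\Gamma_t$ be the distance from group $t$ to the next marked group, or to the last group if there is none. Then

$$Q_t\le\min\{b,d\}(1+\Gamma_t),\qquad\Pr(\Gamma_t>g)\le e^{-g}\quad(g=0,1,\dots).$$

Hence $\sum_t\mathbb EQ_t^2\le C\lceil d/b\rceil\min\{b,d\}^2\le Cd/\alpha$, and Proposition 5 applies.

For part 2, let $\tilde X\sim\tilde P$, and define a secret $\tilde S\in\{0,1,\dots,k\}$ by

$$\Pr(\tilde S=s\mid\tilde X=x)=\frac{P_{X|S}(x|s)}{2kB\tilde P(x)}\qquad(1\le s\le k).$$

The remaining probability, which is at least $1/2$, goes to $0$. All lifts of this source are at most $2B$, and $P_{\tilde X|\tilde S=s}=P_{X|S=s}$ for $s\ge1$. Apply Proposition 5 to $(\tilde S,\tilde X)$, and use the resulting kernel on $X$. The likelihood-ratio bound between values of $S$ is inherited. The same bound shows that the output law under $P_X$ is pointwise at most $e^\varepsilon$ times the output law under $\tilde P$. The number of erasures is a function of the output, so the cost grows by a factor of at most $e$. □
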